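# One dimensional nonlinear wave equation with Wentzell boundary conditions: critical regularity for boundary stabilization and growth of the $L^p$ energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Sobolev regularity at which damped Wentzell (or dynamic) boundary conditions stabilize the equation $u_{tt}=(\sigma(u_x))_x$ on an interval, for every smooth stress law with $\sigma'>0$ that is not affine near $0$. Let $s_*=5/2$ if $\sigma''(0)=0$ and $s_*=7/2$ otherwise. For $s_*<s<s_*+1/2$, small compatible data in $H^s\times H^{s-1}$ give global solutions which remain small in this space, with energy $O(t^{1-s})$. For $s=s_*$, some arbitrarily small data lead to blow-up. We also show that, for the linear equation, the norm of the solution operator in the $L^p$ framework grows exactly like $t^{|1/4-1/(2p)|}$, $1\le p\le\infty$. Finally, any nonzero, nonnegative $C^1$ in-domain damping gives exponential decay for the nonlinear equation, for compatible data that are small in $C^2\times C^1$.

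## 1 Introduction

A vibrating medium that carries masses at its ends is described by a wave equation with Wentzell boundary conditions. Crane cables and drill strings are standard examples, see [2, 4] and the references therein.

In [4], Dahmani, Chitour, Nguyen and Roman prove that the linear one-dimensional system is exponentially stable when a damping acts on a subinterval. They do so in $L^2$ and, for a constant wave speed, in $L^p$ with $2<p<\infty$. The in-domain term is needed because a mass reflects high frequencies almost perfectly, so that dampers attached to the masses give no uniform decay rate [14]. For the linear equation in $L^2$, removing this term only slows the decay. We ask what happens when the equation is nonlinear, or when $p\ne2$.

For a nonlinear stress law, slow decay threatens the existence of the solution. Without damping, small waves steepen and break [12, 10]. Greenberg and Li [5] showed that a massless boundary damper prevents this for data that are small in $C^2$, and Coron and Nguyen [3] showed that stability under static boundary conditions can depend on the norm. For dynamic boundary conditions, solutions on finite time intervals are studied in [19], and global small solutions are obtained in [16] for a model with distributed friction. In these global results the linearized system is exponentially stable. That property fails here in the absence of in-domain damping.

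We study the quasilinear version of the system of [4]:
$$
\begin{cases}
u_{tt}-(\sigma(u_x))_x=-q(x)u_t, & t>0,\ 0<x<1,\\
u_t(t,1)=\eta_1(t),\qquad u_t(t,0)=\zeta_1(t),\\
\dot\eta_1=-\alpha_1\eta_1-\alpha_2\eta_2-\beta_1\sigma(u_x(t,1)),\qquad \dot\eta_2=\eta_1,\\
\dot\zeta_1=-\gamma_1\zeta_1+\mu_1\sigma(u_x(t,0)),\\
u(0,\cdot)=u_0,\qquad u_t(0,\cdot)=u_1 .
\end{cases}\tag{1.1}
$$
The quantity $u(t,1)-\eta_2(t)$ is conserved. After adding a constant to $u$, we always assume that $\eta_2=u(\cdot,1)$. We use the following assumptions.

- **(A1)** $\sigma\in C^\infty(\mathbb R)$, $\sigma'>0$, $\sigma(0)=0$ and $\sigma'(0)=1$.
- **(A2)** $\alpha_1,\alpha_2,\beta_1,\gamma_1,\mu_1>0$.
- **(A3)** $q\in C^1([0,1])$, $q\ge0$, and $q$ is not identically zero.

Assumption (A3) is used only in the last theorem. Elsewhere $q=0$.

Section 2 contains the statements. Stability above the critical exponent is proved in Section 3, and blow-up at the critical exponent in Section 4. Section 5 treats the $L^p$ framework and Section 6 the in-domain damping.

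## 2 Statement of the main results

Write $U=(u,u_t)$, $\mathcal H^s=H^s(0,1)\times H^{s-1}(0,1)$ and $\mathcal C^n=C^n([0,1])\times C^{n-1}([0,1])$. The energy
$$
E=\int_0^1\Big(\frac{u_t^2}2+\int_0^{u_x}\sigma\Big)dx+\frac{\eta_1^2+\alpha_2\eta_2^2}{2\beta_1}+\frac{\zeta_1^2}{2\mu_1}
$$
satisfies
$$
\dot E=-\int_0^1qu_t^2\,dx-\frac{\alpha_1}{\beta_1}\eta_1^2-\frac{\gamma_1}{\mu_1}\zeta_1^2.\tag{2.1}
$$

A datum $U_0$ is *compatible to order $0$* if the boundary conditions hold at $t=0$, the time derivatives being computed from the wave equation. It is *compatible to order $1$* if their time derivatives hold there too.

We use the classical local theory given by the method of characteristics (see [13], and [19] for dynamic boundary conditions). If $q\in C^1$, a datum in $\mathcal C^2$ compatible to order $0$ has a unique maximal $C^2$ solution, defined on $[0,T_*)$. If $T_*<\infty$, then $\|U(t)\|_{\mathcal C^2}$ is unbounded. If $q=0$ and $U_0\in\mathcal C^3$ is compatible to order $1$, the solution is $C^3$ on $[0,T_*)$.

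Set
$$
k=\begin{cases}1&\text{if }\sigma''(0)=0,\\2&\text{if }\sigma''(0)\ne0,\end{cases}\qquad s_*=k+\frac32 .
$$

**Theorem 2.1.** *Assume (A1), (A2) and $q=0$, and let $s_*<s<s_*+\frac12$. There exist $\delta_0,C>0$ such that, if $U_0\in\mathcal H^s$ is compatible to order $k-1$ and $\|U_0\|_{\mathcal H^s}\le\delta_0$, then $T_*=\infty$ and, for $t\ge0$,*
$$
\|U(t)\|_{\mathcal H^s}\le C\|U_0\|_{\mathcal H^s},\qquad E(t)\le C(1+t)^{1-s}\|U_0\|_{\mathcal H^s}^2 .
$$

**Theorem 2.2.** *Assume (A1), (A2), $q=0$, and that $\sigma$ is not affine in any neighborhood of $0$. For every $\delta>0$ there is a smooth datum, compatible to order $1$, such that $\|U_0\|_{\mathcal H^{s_*}}\le\delta$ and $T_*<\infty$. Moreover $|u_t|+|u_x|\le\delta$ on $[0,T_*)\times[0,1]$, so it is the second derivatives that blow up.*

By inclusion of Sobolev spaces, for such $\sigma$ all small compatible data in $\mathcal H^s$ give global solutions if and only if $s>s_*$. For odd stress laws, as in torsion, the threshold is that of the embedding $H^s\subset C^2$. In that case the lack of uniform linear stability costs no regularity. When $\sigma''(0)\neq0$, it costs exactly one derivative.

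The next result shows that the Hilbert framework matters even for the linear equation. For $\sigma(e)=e$ and $q=0$, let $\mathbb S(t)$ be the solution operator acting on $(u,u_t,\eta_1,\zeta_1)\in X_p:=W^{1,p}(0,1)\times L^p(0,1)\times\mathbb R^2$, see [4, Section 5].

**Theorem 2.3.** *Assume (A2), $\sigma(e)=e$ and $q=0$. For $1\le p\le\infty$ there is $C>0$ such that*
$$
C^{-1}(1+t)^{|\frac14-\frac1{2p}|}\le\|\mathbb S(t)\|_{\mathcal L(X_p)}\le C(1+t)^{|\frac14-\frac1{2p}|},\qquad t\ge0 .
$$
*In particular, for every $p\ne2$ some solutions are unbounded in $X_p$.*

**Remark.** Whether the $L^p$ energy decreases for $p\neq2$ is left open in [4]. In general it does not. Indeed, at a fixed time the solution operator depends continuously on $q\in L^\infty$ in operator norm. By Theorem 2.3, that energy can therefore grow by an arbitrarily large factor when $q$ is small.

In-domain damping removes the distinction between the two kinds of stress laws.

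**Theorem 2.4.** *Assume (A1), (A2) and (A3). There exist $\delta_0,C,\nu_0>0$ such that, if $U_0\in\mathcal C^2$ is compatible to order $0$ and $\|U_0\|_{\mathcal C^2}\le\delta_0$, then $T_*=\infty$ and $\|U(t)\|_{\mathcal C^2}\le Ce^{-\nu_0t}\|U_0\|_{\mathcal C^2}$.*

Let us describe the proof of Theorem 2.1. Set
$$
B=\beta_1+\mu_1,\qquad\Gamma=\alpha_1\beta_1+\gamma_1\mu_1 .
$$
At high frequency, the reflections act on a Riemann invariant like $B\partial_x^{-1}+\Gamma\partial_x^{-2}$. The second term is a damping, in general too weak to prevent steepening in our range of $s$. The first is a dispersion, and together with the nonlinearity it forms an integrable equation. This is the reduced Ostrovsky equation if $\sigma''(0)\ne0$, and a short pulse equation if $\sigma''(0)=0\ne\sigma'''(0)$. We reduce (1.1) to a damped form of these equations, with a remainder that is integrable in time. Their spectral problems then provide a one-parameter family of Lyapunov functionals.

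The Lax pairs of the two model equations are found in [8, 18]. On the line, their local conservation laws give small global solutions in $H^3$ and $H^2$ respectively [7, 15]. The idea of controlling fractional norms by integrating a spectral quantity in the spectral parameter comes from [9, 11]. Deducing decay from weak observability and interpolation goes back to [17]. The quantity $F$ of Section 4 is modeled on the one used in [6] to study breaking for the reduced Ostrovsky equation. The multiplier estimate of Section 5 follows the method of [1].

## 3 Analysis in the $H^s$-setting – Proof of Theorem 2.1

In this section $q=0$, and
$$
r=s-1=k+\vartheta,\qquad \tfrac12<\vartheta<1,\qquad \nu=\tfrac12\big(\vartheta-\tfrac12\big)>0 .
$$

### 3.1 Riemann invariants on a circle

Let $L(e)=\int_0^e\sqrt{\sigma'}$ and $\Sigma=\sigma\circ L^{-1}$. The circle $\mathbb T=\mathbb R/2\mathbb Z$ is cut by the *junctions* $i=0,1$ into the *arcs* $I_i=(i,i+1)$. We write
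$$
\check f(x)=f(-x),\qquad [f]_i=f(i^+)-f(i^-),\qquad\langle f\rangle_i=\tfrac12\big(f(i^+)+f(i^-)\big).
$$
Derivatives are taken on the arcs. We denote by $\|f\|_\alpha$ and $\|f\|_{\rm Lip}$ the sums over the two arcs of the $H^\alpha$ and $W^{1,\infty}$ norms. Here $H^{-1}=(H_0^1)'$, whose norm is equivalent to the $L^2$ norm of the primitive with zero mean. If $f$ is continuous on $\mathbb T$, then $\|f\|_\vartheta$ is equivalent to $\|f\|_{H^\vartheta(\mathbb T)}$.

Define
$$
z(t,\pm x)=L(u_x(t,x))\mp u_t(t,x),\qquad 0<x<1 .
$$
The functions $\ell=(z+\check z)/2$ and $c=\Sigma'(\ell)$ are the even extensions of $L(u_x)$ and $\sqrt{\sigma'(u_x)}$. They are Lipschitz on $\mathbb T$. Set
$$
D=\partial_t+c\partial_x,\qquad j_i=[z]_i,\qquad \ell_i=\ell(t,i)=\langle z\rangle_i,\qquad y=(j_0,j_1,\eta_2).
$$
Then $j_0=-2\zeta_1$, $j_1=2\eta_1$, and (1.1) becomes
$$
Dz=0,\qquad \dot j_i=-d_ij_i-a_i\eta_2-b_i\Sigma(\ell_i),\qquad\dot\eta_2=j_1/2,\tag{3.1}
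$$
where $(a_0,b_0,d_0)=(0,2\mu_1,\gamma_1)$ and $(a_1,b_1,d_1)=(2\alpha_2,2\beta_1,\alpha_1)$. Note that $2B=b_0+b_1$ and $2\Gamma=b_0d_0+b_1d_1$. For small solutions,
$$
\|U\|_{\mathcal H^s}\asymp\|z\|_r+|\eta_2|,\qquad E\asymp\|z\|_0^2+|y|^2 .
$$

The characteristics $X(t,x_0)$, solutions of $\dot X=c(t,X)$ with $X(0,x_0)=x_0$, run around $\mathbb T$. We understand $D$ as the derivative along them. Since $c>0$, we have the following fact.

> **(T)** Two characteristics at distance $h$ are separated by a junction only during a time $O(h)$ per crossing.

Following Lax [12], we introduce
$$
\omega=c^{-1/2},\quad\partial=\omega^{-1}\partial_x,\quad z_0=z,\quad z_1=\partial z,\quad z_2=\partial z_1,\quad g=\frac{\Sigma''}{2\sqrt{\Sigma'}},\quad\Theta=g(\ell)z_1 .
$$
We have $g(0)=\sigma''(0)/4$, and $g'(0)=\sigma'''(0)/4$ if $k=1$. We also set $\mathcal Df=Df+c_xf$, that is, $\mathcal Df=f_t+(cf)_x$. The symbol $O_n$ stands for a smooth function of $(\ell_i,y)$ vanishing to order $n$ at the origin. Statements about $z_2$ concern $C^3$ solutions.

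**Lemma 3.1.** *We have*
$$
\mathcal D(\omega f)=\omega(Df+\Theta f),\qquad Dz_1=-\Theta z_1,\qquad Dz_2=-3\Theta z_2-z_1^2\,\partial(g(\ell)),\tag{3.2}
$$
*and, for some linear forms $l_i$,*
$$
[z_1]_i=\omega\big(b_i\Sigma(\ell_i)+d_ij_i+a_i\eta_2\big),\qquad
[z_2]_i=(b_i+O_1)\langle z_1\rangle_i+b_id_i\ell_i+l_i(y)+O_2 .\tag{3.3}
$$

*Proof.* Since $Dz=0$ and $D\check z=2c\,\partial_x\check z$, we have $D\log\omega=-\frac12\Sigma''(\ell)\partial_x\check z$. Hence $D\log\omega+c_x=\Theta$. This gives the first identity. It also gives $D\partial f=\partial Df-\Theta\partial f$ whenever $f$ and $Df$ are $C^1$, and (3.2) follows.

On each side of a junction, $z_1=-\omega z_t$ and $z_2=-\omega(\partial_tz_1+gz_1^2)$. Thus $[z_1]_i=-\omega\dot j_i$, which is the first formula in (3.3). Call its right-hand side $A(\ell_i,y)$. Since $\omega\dot\ell_i=-\langle z_1\rangle_i$,
$$
[z_2]_i=(\partial_\ell A-2\omega gA)\langle z_1\rangle_i-\omega\,\partial_yA\cdot\dot y .
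$$
Inserting (3.1) gives the second formula. ∎

**Lemma 3.2.** *If $U_0\in\mathcal H^s$ is compatible to order $k-1$, then $U\in C([0,T_*);\mathcal H^s)$.*

*Proof.* The solution is $C^{k+1}$. Let $\chi_i$ be the function on $\mathbb T$ with zero mean, slope $-1/2$, and a single unit jump at $i$. By (3.3), $[z_k]_i$ is $C^1$ in time. The function $Y=z_k-\sum_i[z_k]_i\chi_i$ is continuous on $\mathbb T$. By (3.2), $DY$ is a polynomial in $Y$ whose coefficients are Lipschitz on each arc. On a compact time interval, (T) and Gronwall's lemma give
$$
|Y(t,X(t,x))-Y(t,X(t,x'))|\le C\big(|Y(0,x)-Y(0,x')|+|x-x'|\big).
$$
By dominated convergence in the Gagliardo seminorm, $t\mapsto Y(t,X(t,\cdot))$ is continuous in $H^\vartheta(\mathbb T)$. The maps $X(t,\cdot)$ are uniformly bi-Lipschitz. Composition with their inverses is therefore bounded on $H^\vartheta(\mathbb T)$, and it is strongly continuous in $t$ by density of Lipschitz functions. Hence $Y\in C([0,T_*);H^\vartheta(\mathbb T))$, which implies the claim. ∎

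### 3.2 Decay of the lower order norms

Let $t_0\ge1$ and $T<T_*$. Until the end of Section 3.4 we assume that
$$
\|z(t)\|_r+|\eta_2(t)|\le\delta\ \text{ on }[0,T],\qquad\|z(0)\|_r+|\eta_2(0)|\le\delta\,t_0^{-(r+1)/2},\tag{3.4}
$$
with $\delta>0$ small. The required smallness of $\delta$ and the constants implicit in $\lesssim$ and $O(\cdot)$ are independent of $t_0$ and $T$. These constants are also independent of $\delta$.

**Lemma 3.3.** *We have $E(t)\lesssim\delta^2(t_0+t)^{-r}$ on $[0,T]$. Moreover, there is a positive continuous function $\rho(t)$ such that, with $\epsilon(t)=\delta\rho(t)^{1+\nu}$,*
$$
\|z\|_\alpha\lesssim\delta\rho^{(r-\alpha)/2}\quad\text{for }\alpha\in\{-1\}\cup[0,r],\qquad|y|\lesssim\epsilon,\tag{3.5}
$$
$$
\rho\lesssim t_0^{-1},\qquad\int_0^T\epsilon\,dt\lesssim\delta t_0^{-\nu},\qquad\epsilon(\tau)\le e^{(t-\tau)/4}\epsilon(t)\ \text{ for }\tau\le t.\tag{3.6}
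$$

*Proof. Step 1: weak observability.* Let $3\le t\le T$, and set
$$
\Delta^2=E(t-3)-E(t)\asymp\int_{t-3}^t(j_0^2+j_1^2),\qquad\mathcal R=\sup_{[t-3,t]}\|z\|_{r-1}\|z\|_0 .
$$
For both values of $k$ we have $\|c-1\|_{\rm Lip}\lesssim\|z\|_{r-1}$. Using $\|z\|_\infty^2\lesssim\|z\|_0\|z\|_1$, we also have on $[t-3,t]$
$$
|(c-1)z|+|\Sigma(\ell)-\ell|\lesssim\|z\|_\infty^{4-k}\lesssim\mathcal R .
$$
An integration by parts then gives, for $\varphi\in H^1(\mathbb R)$ and $\tau\in[t-3,t]$,
$$
\frac d{d\tau}\int_{I_i}z(\tau,x)\varphi(x-\tau)\,dx=z(\tau,i^+)\varphi(i-\tau)-z(\tau,(i+1)^-)\varphi(i+1-\tau)+O(\mathcal R\|\varphi\|_{H^1}).\tag{3.7}
$$

The equation for $j_0$ shows that $z(\cdot,0^+)=\ell_0+j_0/2$ is $O(\Delta+\mathcal R)$ in $H^{-1}(t-3,t)$. Integrate (3.7) with $i=0$ and $\varphi$ supported in $[1-t,3-t]$. We obtain the same bound for $z(\cdot,1^-)$ in $H^{-1}(t-2,t)$, hence for $\ell_1$ and $z(\cdot,1^+)$. The equation for $j_1$ gives it for $\eta_2$, and $\dot\eta_2=j_1/2$ turns this into a pointwise bound. Finally, integrate (3.7) over $[t-1,t]$ with $\varphi(\cdot-t)\in H_0^1(I_i)$. Altogether,
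$$
\|z(t)\|_{-1}+|\eta_2(t)|\lesssim\Delta+\mathcal R .\tag{3.8}
$$

Multiplying $(z^2)_t+(cz^2)_x=c_xz^2$ by affine functions on each arc gives $\int_{t-3}^tz(\tau,i^\pm)^2d\tau\lesssim E(t-3)$. Thus $\|j_i\|_{H^1(t-3,t)}^2\lesssim E(t-3)$, and
$$
|j_i(t)|^2\lesssim\Delta\sqrt{E(t-3)} .\tag{3.9}
$$

*Step 2: decay of the energy.* Let $\mathsf E=\sqrt E/\delta\lesssim1$. By interpolation, $\mathcal R\lesssim\delta^2\mathsf E(t-3)^{1+1/r}$ and $\|z\|_0\lesssim\|z\|_{-1}^{r/(r+1)}\delta^{1/(r+1)}$. Since $\mathsf E(t-3)\le\mathsf E(t)+\Delta/\delta$, (3.8) and (3.9) give
$$
\mathsf E(t-3)\lesssim(\Delta/\delta)^{\frac r{r+1}}+\delta^{\frac r{r+1}}\mathsf E(t-3)+(\Delta/\delta)^{1/2}\mathsf E(t-3)^{1/2}.
$$
For small $\delta$ we deduce
$$
\mathsf E(t-3)\lesssim(\Delta/\delta)^{\frac r{r+1}},\qquad\mathcal R\lesssim\Delta .\tag{3.10}
$$
Hence $x_n=\mathsf E(3n)^2$ satisfies $x_n-x_{n+1}\ge c_0x_n^{1+1/r}$ for some $c_0>0$. By convexity, $x_{n+1}^{-1/r}\ge x_n^{-1/r}+c_0/r$. Since $x_0\lesssim t_0^{-r-1}$, the bound on $E$ follows.

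*Step 3: the function $\rho$.* Define
$$
\rho(t)^{r+1}=t_0^{-r-1}e^{-t/4}+\delta^{-2}\int_0^te^{-(t-\tau)/4}|\dot E(\tau)|\,d\tau .
$$
For $t\ge3$ we have $\Delta\lesssim\delta\rho^{(r+1)/2}$. By (3.8)–(3.10),
$$
\|z\|_{-1}+|\eta_2|\lesssim\delta\rho^{(r+1)/2},\qquad|j_i|\lesssim\delta\rho^{(2r+1)/4}.
$$
For $t\le3$ these bounds follow from $E(t)\le E(0)$. Interpolation and the inequality $(2r+1)/4\ge1+\nu$ give (3.5).

The first and third assertions of (3.6) follow from the definition of $\rho$. Moreover,
$$
\int_t^T\rho^{r+1}\lesssim t_0^{-r-1}e^{-t/8}+\delta^{-2}E(t/2)\lesssim(t_0+t)^{-r}.
$$
By Hölder's inequality, the integral of $\rho^{1+\nu}$ over $\{2^nt_0\le t_0+t\le2^{n+1}t_0\}$ is $O((2^nt_0)^{-\nu})$. Summing over $n\geq0$ completes the proof. ∎

### 3.3 Reduction to a damped integrable equation

We say that $f(t,x)$ has *order $\alpha$* if
$$
\|f\|_\vartheta\lesssim\delta\rho^\alpha\qquad\text{and}\qquad\|f\|_\infty\lesssim\delta\rho^{\alpha+\nu}.
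$$
We call $f$ *negligible*, and write $f\equiv0$, if $\|f\|_\vartheta\lesssim\epsilon$. The notation $O(\epsilon)$ refers to the supremum norm, so functions of order $1$ are $O(\epsilon)$. Since
$$
\|f_1f_2\|_\vartheta\lesssim\|f_1\|_\infty\|f_2\|_\vartheta+\|f_1\|_\vartheta\|f_2\|_\infty,
$$
*the product of two functions whose orders add up to at least $1$ is negligible.* Multiplication by a function bounded in $\|\cdot\|_\vartheta$ preserves both the order and negligibility.

By (3.5) and the inequality $\|f\|_\infty\lesssim\|f\|_0^{1-1/(2\vartheta)}\|f\|_\vartheta^{1/(2\vartheta)}$, the functions $\partial_x^nz$ and $z_n$ have order $(k-n)/2$ for $0\le n\le k$. For both values of $k$, it follows that $c-1$ and $\omega-1$ have order $1$ and that $\Theta$ has order $1/2$.

When $k=1$ we also need a function $z_{-1}$. On $I_i$, let $v=j_i/b_i+\int_i^xz$. By (3.5) and interpolation, $v$ minus its mean on $I_i$ has order $1$. Since $v(i^+)=O(\epsilon)$, the function $v$ has order $1$. Moreover,
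$$
Dv=\frac{\dot j_i}{b_i}+(cz)(i^+)+\int_i^xc_xz ,
$$
so (3.1) gives $\|Dv\|_{\rm Lip}\lesssim|y|+\|z\|_\infty^2\lesssim\epsilon$. Hence $\frac d{dt}[v]_i=[Dv]_i-cj_i=O(\epsilon)$. We set $z_{-1}=v-\sum_i[v]_i\chi_i$. This function is continuous on $\mathbb T$, has order $1$, and satisfies
$$
Dz_{-1}\equiv0,\qquad\partial_xz_{-1}\equiv z,\qquad\frac d{dt}\Big(z_{-1}(t,i)-\frac{j_i}{b_i}\Big)=O(\epsilon).\tag{3.11}
$$

Below, $\bar f$ is the mean of $f$ on $\mathbb T$, and $\partial_x^{-1}f$ is the primitive of $f-\bar f$ on $\mathbb T$ with zero mean. The next lemma spreads the effect of the two boundary conditions over the circle.

**Lemma 3.4.** *There is a continuous function $M$ on $[0,T]\times\mathbb T$ with the following properties. The difference $M-\partial_x^kz$ has order $1/2$, and $\bar M=O(\epsilon)$. If $P=\partial_x^{-1}M$ and $w=\partial_x^{-2}M$, then $P-z_{k-1}$ and $w$ have order $1$, and*
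$$
DM\equiv-(2k-1)\Theta M+BP+\Gamma w .\tag{3.12}
$$

*Proof.* Let $h_1=-\sum_ib_i\chi_i$ and $h_2=h_1^2/2-\sum_ib_id_i\chi_i$. Then
$$
h_1'=B,\qquad[h_1]_i=-b_i,\qquad h_2'=Bh_1+\Gamma,\qquad[h_2]_i=-b_i\big(\langle h_1\rangle_i+d_i\big).
$$
Set $M_0=z_k+h_1z_{k-1}+h_2z_{k-2}$ and $J_i=[M_0]_i$. We claim that
$$
|J_i|+|\dot J_i|\lesssim\epsilon .\tag{3.13}
$$

If $k=1$, then (3.3) reads $[z_1]_i=b_i\ell_i+d_ij_i+a_i\eta_2+O_3$. Therefore
$$
J_i=a_i\eta_2+[h_2]_i\big(z_{-1}(t,i)-j_i/b_i\big)+O_3 ,
$$
and (3.13) follows from (3.11) and $\ell_i^2+|y|\lesssim\epsilon$.

If $k=2$, the terms of $J_i$ that are linear in $\langle z_1\rangle_i$ or in $\ell_i$ cancel, by (3.3). Thus $J_i=O_1\langle z_1\rangle_i+O_2+\tilde l_i(y)$ with $\tilde l_i$ linear. Now $|\ell_i|+|y|+|\dot y|+\|z_1\|_\infty^2\lesssim\epsilon$, $|\dot\ell_i|\lesssim\|z_1\|_\infty$, and $\frac d{dt}\langle z_1\rangle_i$ is bounded. This proves (3.13).

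The function $M=M_0-\sum_iJ_i\chi_i$ is continuous, and $M-\partial_x^kz$ has order $1/2$. Let $Q=z_{k-1}+h_1z_{k-2}$. By (3.2) and (3.11),
$$
Dz_k\equiv-(2k-1)\Theta z_k\equiv-(2k-1)\Theta M,\qquad Dz_{k-1}\equiv Dz_{k-2}\equiv0 .
$$
With (3.13), this gives
$$
DM\equiv-(2k-1)\Theta M+BQ+\Gamma z_{k-2}.
$$

On the arcs, $Q_x=M+O(\epsilon)$ and $\partial_xz_{k-2}=Q+O(\epsilon)$. Also $[Q]_i=O(\epsilon)$ and $z_{k-2}=O(\epsilon)$. Integrating over $\mathbb T$, we find that $\bar M$ and $\bar Q$ are $O(\epsilon)$. It follows that $\|Q-P\|_{\rm Lip}\lesssim\epsilon$, and then that $\|z_{k-2}-w\|_{\rm Lip}\lesssim\epsilon$. ∎

The term $\Theta M$ in (3.12) is not negligible in general. We remove it by a change of unknown. Define $\lambda$, $\Phi$ and $\Psi$ by
$$
\begin{aligned}
k=1:&\quad\lambda^2=\frac{g'(0)}{2B},&&\Phi(V)=\frac{\sinh\lambda V}\lambda,&&\Psi(V)=\frac{\tanh\lambda V}\lambda,\\
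k=2:&\quad\lambda=-\frac{g(0)}B,&&\Phi(V)=\frac{e^{2\lambda V}-e^{-\lambda V}}{3\lambda},&&\Psi(V)=\frac{e^{3\lambda V}-1}{3\lambda}.
\end{aligned}
$$
For $k=1$ the number $\lambda$ is real or purely imaginary, and $\Phi(V)=\Psi(V)=V$ if $\lambda=0$. In all cases $\Phi$ and $\Psi$ are real, vanish at $0$, and have derivative $1$ there.

**Lemma 3.5.** *There are real continuous functions $N,V,R$ on $[0,T]\times\mathbb T$ such that $N-1$ and $V$ have order $0$, $R\equiv0$, $M\equiv\Psi(V)$, $\overline{N\Phi(V)}=O(\epsilon)$, and*
$$
\mathcal DN=O(\epsilon),\qquad DV=B\,\partial_x^{-1}\big(N\Phi(V)\big)+\Gamma\,\partial_x^{-2}\Psi(V)+R .\tag{3.14}
$$

In the coordinate $dY=N\,dx$, the principal part of (3.14) is $V_{Yt}=B\Phi(V)$. Depending on $\sigma$, this is the Tzitzéica, sinh-Gordon, sine-Gordon or linear Klein–Gordon equation.

*Proof.* We first construct $N$ and $V$ such that
$$
N\Phi(V)=\omega M,\qquad M\equiv\Psi(V),\qquad\mathcal DN=O(\epsilon),\qquad DV\equiv BP+\Gamma w .\tag{3.15}
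$$

*Case $k=1$.* Here $\Theta\equiv\lambda^2B(P+\check z)M$. By (3.11), $D\check z_{-1}\equiv-2\check z$. The continuous function $S=1+\frac12\lambda^2B\check z_{-1}M$ therefore satisfies $S\equiv1$ and $DS\equiv-\lambda^2B\check zM$. With (3.2) and (3.12), we obtain
$$
\mathcal D(\omega S)\equiv\lambda^2BP\,\omega M,\qquad\mathcal D(\omega M)\equiv BP\,\omega S+\Gamma w .
$$
Define $(N,V)$ near $(1,0)$ by $\omega S=N\Phi'(V)$ and $\omega M=N\Phi(V)$. Then $M=S\Psi(V)$. Since $\Phi''=\lambda^2\Phi$, the two relations become
$$
\Phi'\,\mathcal DN+\lambda^2\Phi\,N(DV-BP)\equiv0,\qquad\Phi\,\mathcal DN+\Phi'\,N(DV-BP)\equiv\Gamma w .
$$
The determinant is $\Phi'^2-\lambda^2\Phi^2=1$. As $w$ has order $1$, we get $\mathcal DN\equiv0$ and $DV-BP\equiv\Gamma w$.

*Case $k=2$.* Define $V$ by $M=\Psi(V)$, and let $N=\omega e^{\lambda V}$. The function $\Theta+\lambda BP$ has order $1$, so (3.12) gives $DM\equiv BP(1+3\lambda M)+\Gamma w$. Dividing by $1+3\lambda M=\Psi'(V)$ yields $DV\equiv BP+\Gamma w$. Consequently $\mathcal DN=N(\Theta+\lambda DV)=O(\epsilon)$.

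This proves (3.15). The negligible remainder $R_0=DV-BP-\Gamma w$ may have jumps, of size $O(\epsilon)$. To remove them, let $K$ solve
$$
DK+K=\sum_i[R_0]_i\chi_i,\qquad K(0,\cdot)=0,
$$
along the characteristics. For small $\delta$, two characteristics at distance $h$ at time $t$ are at distance at most $he^{(t-\tau)/4}$ at time $\tau\le t$. By (T) and (3.6), $K$ is Lipschitz on $\mathbb T$, and
$$
\|K(t)\|_{\rm Lip}\lesssim\sum_{n\ge0}e^{-n}e^{n/4}e^{n/4}\epsilon(t)\lesssim\epsilon(t).
$$
Replace $V$ by $V-K$. The remainder becomes $R_0-\sum_i[R_0]_i\chi_i+K$, which is continuous and negligible. We still have $M\equiv\Psi(V)$ and $N\Phi(V)=M+O(\epsilon)$. Hence $P-\partial_x^{-1}(N\Phi(V))$ and $w-\partial_x^{-2}\Psi(V)$ are continuous and negligible, and (3.14) follows. ∎

### 3.4 A family of Lyapunov functionals

For $\kappa\ge1$, define
$$
|f|_\kappa^2=\sum_{\xi\in\pi\mathbb Z}\frac{\xi^2}{\xi^2+\kappa^2}|\hat f(\xi)|^2=\frac\kappa4\int_{\mathbb R}e^{-\kappa|h|}\|f(\cdot+h)-f\|_{L^2(\mathbb T)}^2\,dh .
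$$
Then
$$
\int_1^\infty|f|_\kappa^2\,\kappa^{2\vartheta-1}d\kappa\asymp\|f\|_{\dot H^\vartheta(\mathbb T)}^2 .\tag{3.16}
$$
Set $W=\partial_x^{-2}\Psi(V)$, which has order $1$, and $\varsigma=\delta\rho^\nu$. Thus $\|N-1\|_\infty+\|V\|_\infty\lesssim\varsigma$.

**Lemma 3.6.** *For every $\kappa\ge1$ there is a $C^1$ function $\mathcal E_\kappa(t)$ such that, uniformly in $\kappa$, $\mathcal E_\kappa\asymp|V|_\kappa^2$ and*
$$
\dot{\mathcal E}_\kappa\le C\epsilon\,\mathcal E_\kappa+C\mathcal E_\kappa^{1/2}\big(\kappa^{-1}\epsilon+|R|_\kappa+\varsigma|W|_\kappa\big).\tag{3.17}
$$

*Proof.* The constants below are uniform for $\lambda\ne0$ in a bounded set. We may therefore assume $\lambda\neq0$. Indeed, if $\lambda=0$, we replace it in $\Phi$ by a positive number whose square is at most $\min_{[0,T]}\epsilon$. This changes $N\Phi(V)$ by $O(\epsilon)$ and $|R|_\kappa$ by $O(\kappa^{-1}\epsilon)$.

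*Step 1: definition.* Let $m=k+1$, with indices $l$ taken modulo $m$. Let $\mathcal S$ be the shift $(\mathcal S\phi)_l=\phi_{l+1}$ on $\mathbb C^m$, and let $\mathsf H=\{\sum_l\phi_l=0\}$. Products and exponentials of vectors are taken componentwise, $\mathbf 1=(1,\dots,1)$, and the dot product is bilinear. Set
$$
\mathbf u=\tfrac\lambda2(1,-1)\ \text{ if }m=2,\qquad\mathbf u=\lambda(-1,0,1)\ \text{ if }m=3,\qquad\mathbf v=(1-\mathcal S)\mathbf u .
$$
Thus $\mathbf v=\lambda(1,-1)$ or $\mathbf v=\lambda(-1,-1,2)$.

At each time, we look for periodic $\mathsf H$-valued functions $\phi$ and $\varpi$ such that, with $\theta=\phi+V\mathbf v$ and $\Pi=(\mathbf 1+\varpi)/m$,
$$
\kappa^{-1}\phi'=N(\mathcal S-1)e^\theta,\qquad\kappa^{-1}\Pi'=N(1-\mathcal S^{-1})(\Pi e^\theta).\tag{3.18}
$$
The eigenvalues of $1-\mathcal S$ on $\mathsf H$ have real part at least $3/2$. Hence $\mathcal L=\kappa^{-1}\partial_x+1-\mathcal S$ and its transpose $\mathcal L^t=-\kappa^{-1}\partial_x+1-\mathcal S^{-1}$ are invertible on $L^2(\mathbb T;\mathsf H)$ and on $C(\mathbb T;\mathsf H)$, with inverses bounded uniformly in $\kappa$. System (3.18) reads
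$$
\mathcal L\phi=(\mathcal S-1)(Ne^\theta-\mathbf 1-\phi),\qquad\mathcal L^t\varpi=-(1-\mathcal S^{-1})\big((\mathbf 1+\varpi)(Ne^\theta-\mathbf 1)\big).
$$
By the contraction principle it has a unique small solution. This solution is $O(\varsigma)$, and it depends continuously on $t$ in $C^1(\mathbb T)$.

By (3.18), $\Lambda=\int_{\mathbb T}Ne^{\theta_l}dx$ does not depend on $l$. We define
$$
\mathcal E_\kappa=\operatorname{Re}\lambda^{-2}\Big(\Lambda-\int_{\mathbb T}N\Big)=\operatorname{Re}\lambda^{-2}\int_{\mathbb T}N\Big(\frac1m\sum_le^{\theta_l}-1\Big).
$$

*Step 2: coercivity.* Let $\mathcal TV=\mathcal L^{-1}\kappa^{-1}\partial_x(V\mathbf v)$. The operator $\mathcal T/\lambda$ is real, and $\mathcal Q=\lambda^{-2}\mathcal T^t\mathcal T$ is a Fourier multiplier with nonnegative symbol $\asymp\xi^2/(\xi^2+\kappa^2)$. From (3.18),
$$
\mathcal L(\theta-\mathcal TV)=O(\varsigma|\theta|),\qquad\mathcal L^t\varpi=-(1-\mathcal S^{-1})\theta+O\big(\varsigma(|\theta|+|\varpi|)\big).\tag{3.19}
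$$
Therefore
$$
\|\theta\|_0+\|\varpi\|_0\lesssim|\lambda||V|_\kappa,\qquad\|\theta-\mathcal TV\|_0\lesssim\varsigma|\lambda||V|_\kappa .\tag{3.20}
$$
Since $\sum_l\theta_l=0$, it follows that $\mathcal E_\kappa=\frac1{2m}\int V\mathcal QV+O(\varsigma|V|_\kappa^2)\asymp|V|_\kappa^2$.

Let $H=\mathbf u\cdot\Pi=\mathbf u\cdot\varpi/m$. By (3.19) and (3.20), $H=-\frac1m\mathbf v\cdot(\mathcal L^t)^{-1}\mathcal TV+\lambda^2H_1$, where $\|H_1\|_0+\kappa^{-1}\|H_1'\|_0\lesssim\varsigma|V|_\kappa$. By Plancherel's formula, for every real $f\in L^2(\mathbb T)$,
$$
\lambda^{-2}\int\kappa^{-1}H'f=\frac1m\int f\,\mathcal QV+O\big(\varsigma|V|_\kappa|f|_\kappa\big).\tag{3.21}
$$

*Step 3: two exact identities.* Set $n_l=Ne^{\mathbf v_lV}$ and
$$
\psi_1=\exp\Big(\kappa\int_0^xNe^{\theta_1}\Big),\qquad\psi_{l+1}=e^{\phi_l}\psi_l,\qquad\psi_l^*=\Pi_l/\psi_l .
$$
By (3.18), these functions solve the cyclic spectral problem and its adjoint:
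$$
\psi_l'=\kappa n_l\psi_{l+1},\qquad(\psi_l^*)'=-\kappa n_{l-1}\psi_{l-1}^* .
$$
All products $\psi_l^*\psi_{l'}$ are periodic, and differentiation gives
$$
\sum_ln_l(\psi_l^*\psi_{l+1})'=0,\qquad(\psi_{l+1}^*\psi_l)'=\kappa n_l(\Pi_{l+1}-\Pi_l).\tag{3.22}
$$
The second identity implies $\int n_lH=0$ for every $l$. For $m=3$ and $l=1,2$, one adds the two corresponding identities and uses $n_1=n_2$. Since $N\Phi(V)$ is a linear combination of the $n_l$,
$$
\int_{\mathbb T}H\,N\Phi(V)\,dx=0 .\tag{3.23}
$$

*Step 4: the time derivative.* Mark with a tilde the quantities at a time $\tilde t$, and set $\Xi=e^{-\kappa(\tilde\Lambda-\Lambda)x/2}$. The function $\Xi\sum_l\psi_l^*\tilde\psi_l$ is periodic. Integrating its derivative gives
$$
\frac{\tilde\Lambda-\Lambda}2\int\Xi\sum_l\psi_l^*\tilde\psi_l=\sum_l\int(\tilde n_l-n_l)\,\Xi\,\psi_l^*\tilde\psi_{l+1}.
$$
As $\tilde t\to t$, the integral on the left tends to $2$, and $\Xi\psi_l^*\tilde\psi_{l+1}\to\psi_l^*\psi_{l+1}$ in $C^1(\mathbb T)$. Since $n_l$ has no jumps, $\partial_tn_l=-\partial_x(cn_l)+\mathcal Dn_l$ in the sense of distributions on $\mathbb T$. The transport terms contribute zero by the first identity in (3.22). Hence
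$$
\dot\Lambda=\sum_l\int\psi_l^*\psi_{l+1}\,\mathcal Dn_l .
$$
Now $\mathcal Dn_l=e^{\mathbf v_lV}(\mathcal DN+N\mathbf v_lDV)$, and $N\,\mathbf v\cdot(\Pi e^\theta)=\kappa^{-1}H'$ by (3.18). We obtain
$$
\dot{\mathcal E}_\kappa=\operatorname{Re}\lambda^{-2}\int\big(\Pi\cdot e^\theta-1\big)\mathcal DN+\operatorname{Re}\lambda^{-2}\int\kappa^{-1}H'\,DV .
$$
Since $\theta$ and $\varpi$ take values in $\mathsf H$, we have $\Pi\cdot e^\theta-1=O(|\theta|^2+|\varpi|^2)$. The first term is thus $O(\epsilon\mathcal E_\kappa)$.

In the second term we insert the three parts of (3.14). By (3.23), the dispersive part contributes
$$
B\kappa^{-1}\,\overline{N\Phi(V)}\,\operatorname{Re}\lambda^{-2}\int H=O(\kappa^{-1}\epsilon|V|_\kappa).
$$
By (3.21), the remainder contributes $O(|V|_\kappa|R|_\kappa)$. Finally, the second expression for $|\cdot|_\kappa$ gives $|V-\Psi(V)|_\kappa\lesssim\varsigma|V|_\kappa$. By (3.21), the damping therefore contributes
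$$
\frac\Gamma m\int\partial_x^{-2}\Psi(V)\;\mathcal Q\Psi(V)+O\big(\varsigma|V|_\kappa|W|_\kappa\big),
$$
and this integral is nonpositive. This proves (3.17). ∎

### 3.5 Proof of Theorem 2.1

Assume (3.4). By (3.6), Lemma 3.6 and Gronwall's lemma,
$$
|V(t)|_\kappa\lesssim|V(0)|_\kappa+\int_0^t\big(\kappa^{-1}\epsilon+|R|_\kappa+\varsigma|W|_\kappa\big)d\tau .
$$
Take the norm in $L^2((1,\infty),\kappa^{2\vartheta-1}d\kappa)$. The functions $R$ and $W$ have no jumps, and $\|R\|_\vartheta+\varsigma\|W\|_\vartheta\lesssim\epsilon$. By (3.16), Minkowski's inequality and (3.6),
$$
\|V(t)\|_{\dot H^\vartheta(\mathbb T)}\lesssim\|V(0)\|_\vartheta+\delta t_0^{-\nu}.
$$
Recall that $\Psi(V)-\partial_x^kz$ has order $1/2$, that $\|V\|_\infty\lesssim\delta\rho^\nu$, and that $\rho\lesssim t_0^{-1}$. Thus $\|V(0)\|_\vartheta\lesssim\delta t_0^{-\nu}$ by (3.4). Using (3.5) for the lower norms, we arrive at
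$$
\|z(t)\|_r+|\eta_2(t)|\le C_1\delta t_0^{-\nu}\qquad\text{on }[0,T],
$$
with $C_1$ independent of $t_0$, $\delta$ and $T$.

Fix $t_0>1$ such that $C_1t_0^{-\nu}\le1/2$. Given a small datum $U_0\ne0$, take $\delta=t_0^{(r+1)/2}(\|z(0)\|_r+|\eta_2(0)|)$. By Lemma 3.2 and a continuity argument, (3.4) holds for every $T<T_*$. Since $\mathcal H^s\subset\mathcal C^2$, we get $T_*=\infty$. The two estimates of the theorem follow from (3.4) and Lemma 3.3. ∎

## 4 Blow-up at the critical regularity – Proof of Theorem 2.2

In both cases we use the failure of the embedding $H^{1/2}\subset L^\infty$. It implies that a test function supported in a given interval can be arbitrarily small in $H^{n+1/2}$ while its $n$-th derivative takes any prescribed value at a given interior point.

### 4.1 The case $\sigma''(0)=0$

There are arbitrarily small $\ell$ with $\Sigma''(\ell)\ne0$. Choose $f\in C_c^\infty(0,1/4)$, small in $H^{3/2}$, with $\Sigma''(f(1/8)/2)\ne0$. After an arbitrarily small perturbation in $H^{3/2}$, we may also assume that $\partial_x\big(\Sigma'(f/2)\big)<-2$ at $x=1/8$.

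Take $u_0'=L^{-1}(f/2)$, $u_0(1)=0$ and $u_1=-f/2$. This datum is compatible and small in $\mathcal H^{5/2}$. For $t<\min(T_*,1/2)$, the solution is the simple wave given by $z_t+\Sigma'(z/2)z_x=0$ on $I_0$ and $z=0$ on $I_1$. Its characteristics are straight lines, and they meet before $t=1/2$. Hence $T_*<1/2$, while $|z|\le\|f\|_\infty$. ∎

### 4.2 The case $\sigma''(0)\ne0$

Replacing $u$ by $-u$ and $\sigma(e)$ by $-\sigma(-e)$ if necessary, we assume $g(0)>0$. Let $\lambda=-g(0)/B$. Choose $\varphi\in C_c^\infty(0,1)$, arbitrarily small in $H^{7/2}(\mathbb R)$, such that
$$
F_0:=1+6\lambda\varphi'''\le-1\quad\text{on some open interval }\mathcal I\subset(0,1).
$$
For large $n$, take $u_0(x)=n^{-3}\varphi(nx)$ and $u_1=-u_0'$. Then $\|U_0\|_{\mathcal H^{7/2}}\le C\|\varphi\|_{H^{7/2}}$ and $E\le Cn^{-5}$.

Let $T\ge1$, to be fixed later. The constants in $O(\cdot)$ may now depend on $\varphi$ and $T$, but not on $n$.

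*Step 1: $\|z\|_\infty=O(n^{-2})$ for $t<\min(T_*,n(T+1))$.* Let $v=-u_0+\int_0^t\sigma(u_x)\,d\tau$, so that $v_x=u_t$. Integrating the boundary conditions in time gives
$$
u_t+\alpha_1u+\alpha_2\int_0^tu+\beta_1v=0\ \text{ at }x=1,\qquad u_t+\gamma_1u-\mu_1v=0\ \text{ at }x=0.\tag{4.1}
$$
Hence the lower order energy
$$
\tilde E=\frac12\int_0^1(u^2+v^2)+\frac{u(t,1)^2+\alpha_2\big(\int_0^tu(\tau,1)d\tau\big)^2}{2\beta_1}+\frac{u(t,0)^2}{2\mu_1}
$$
satisfies $\frac d{dt}\tilde E\le\int_0^1v\,(\sigma(u_x)-u_x)$ and $\tilde E(0)=O(n^{-7})$.

Suppose that $\|z\|_\infty\le An^{-2}$ up to some time, where $A\ge1$ is fixed and $n$ is large. Then $\|\sigma(u_x)-u_x\|_{L^2}=O(An^{-9/2})$, so $\tilde E^{1/2}=O(An^{-7/2})$, with constants independent of $A$. By (4.1) and $\|v\|_\infty^2\le C\|v\|_{L^2}\|v\|_{H^1}$,
$$
|j_i|=O\big(A^{1/2}n^{-3}+An^{-7/2}\big).
$$
Along a characteristic, $z$ changes only through $O(n)$ such jumps. Thus $n^2\|z\|_\infty=O(A^{1/2}+An^{-1/2})$. This is at most $A/2$ if $A$, and then $n$, are large. The claim follows by continuity. In particular, $|y|=O(n^{-2})$.

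It remains to show that $T_*\le n(T+1)$ for suitable $T$ and all large $n$. Suppose that $T_*>n(T+1)$.

*Step 2: $\|z_1\|_\infty=O(n^{-1})$ on $[0,nT]$.* Along a characteristic, $Dz_1=-g(\ell)z_1^2$ with $g(\ell)\ge g(0)/2$. By (3.3), the jumps of $z_1$ on $[0,n(T+1)]$ have total size at most $C_2/n$. This gives the upper bound on $z_1$.

Suppose that $z_1\le-A_1/n$ at a time $t_1\le nT$, where $A_1>\max(2C_2,8/g(0))$. Let $Z$ be $z_1$ minus the sum of its jumps since $t_1$. Then $Z$ is continuous and nonincreasing, and $|z_1|\ge|Z|/2$. Hence $\dot Z\le-g(0)Z^2/8$, and $Z$ blows up before $t_1+n$. This is a contradiction.

*Step 3: an equation for the Jacobian.* Let $F=1+3\lambda(z_2+h_1z_1)$, with $h_1$ as in Lemma 3.4. By (3.2), (3.3) and the previous steps, on $[0,nT]$,
$$
DF+3\Theta F=O(n^{-2}),\qquad[F]_i=O(n^{-2}).
$$
For $(\tau,\alpha)\in[0,T]\times\mathcal I$, set
$$
\phi(\tau,\alpha)=\int_0^{n\tau}\Theta\big(t,X(t,\alpha/n)\big)\,dt=O(1).
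$$
At the point $(n\tau,X(n\tau,\alpha/n))$ we then have
$$
F=F_0(\alpha)e^{-3\phi}+O(n^{-1}),\qquad\omega\,\partial_{x_0}X=e^\phi+O(n^{-2}),\qquad g(0)z_2=\frac B3(1-F)+O(n^{-1}).
$$
The second relation follows from $D\log\omega+c_x=\Theta$.

Let $G(\tau,\alpha)$ be the value of $ng(0)z_1$ at the same point. Then $\phi_\tau=G+O(n^{-2})$. As a function of $\alpha$, $G$ has at most two jumps, of size $O(n^{-1})$. Away from them,
$$
G_\alpha=g(0)z_2\,\omega\,\partial_{x_0}X=\frac B3\big(e^\phi-F_0e^{-2\phi}\big)+O(n^{-1})\ge\frac B6(1+\phi^2)-O(n^{-1}).
$$

*Step 4: conclusion.* Let $\chi=\varphi_1(\tau/T)^2\varphi_2(\alpha)^2$, with fixed nonzero real $\varphi_1\in C_c^\infty(0,1)$ and $\varphi_2\in C_c^\infty(\mathcal I)$. Then $|\chi_{\tau\alpha}|\le CT^{-1}\chi^{1/2}$ with $C$ independent of $T$. Two integrations by parts and Young's inequality give
$$
\frac B6\iint(1+\phi^2)\chi\le\iint\phi\,\chi_{\tau\alpha}+O(n^{-1})\le\frac B6\iint\phi^2\chi+\frac{C'}T+O(n^{-1}),
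$$
where $C'$ is independent of $T$. Since $\iint\chi$ is a fixed positive multiple of $T$, this is impossible if $T$, and then $n$, are large.

Thus $T_*\le n(T+1)$. By Step 1, $|u_t|+|u_x|=O(n^{-2})$ on $[0,T_*)$. ∎

## 5 Analysis in the $L^p$ setting – Proof of Theorem 2.3

Now $c=1$ and $\Sigma(\ell)=\ell$ in (3.1). After complexification, $X_p$ is isomorphic to the space of pairs $(z,y)\in L^p(\mathbb T)\times\mathbb C^3$.

Let $f_i^\pm(t)=z(t,i^\pm)$, extended by $0$ for $t<0$. Since $\ell_i=f_i^-+j_i/2$, the ordinary differential equations in (3.1) form an exponentially stable system with inputs $f_i^-$. Hence, for some $c_0>0$,
$$
f_i^+=m_i*f_i^-+O(e^{-c_0t}|y(0)|).
$$
Here $m_i$ is the Dirac mass at $0$ plus an exponentially decaying function on $\mathbb R_+$. Its Laplace transform is
$$
R_i(\lambda)=\frac{Z_i(\lambda)-b_i/2}{Z_i(\lambda)+b_i/2},\qquad Z_i(\lambda)=\lambda+d_i+\frac{a_i}{2\lambda}.
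$$
Let $m=m_0*m_1$ and $R=R_0R_1$. Since $\operatorname{Re}Z_i=d_i>0$ on the imaginary axis, we have, after decreasing $c_0$,
$$
|R(\mathrm i\xi)|\le e^{-c_0/(1+\xi^2)},\qquad\tfrac12\log R(\lambda)=-\frac B\lambda+\frac\Gamma{\lambda^2}+O(|\lambda|^{-3})\quad\text{as }|\lambda|\to\infty.\tag{5.1}
$$

### 5.1 The upper bound

**Lemma 5.1.** *The convolution powers of $m$ satisfy $\int(1+\tau^2)\,d|m^{*n}|(\tau)\le C(1+n)^{1/4}$.*

*Proof.* We may assume that $n$ is large. Let $G_n(\xi)=R(\mathrm i\xi)^n$, and let $1=\sum_K\varphi_K$ be a smooth dyadic partition of unity with $1+|\xi|\asymp K\geq1$ on the support of $\varphi_K$. We use the Carlson–Beurling inequality
$$
\|\mathcal F^{-1}h\|_{L^1}\le C\|h\|_{L^2}^{1/2}\|h'\|_{L^2}^{1/2}.
$$
Applied to $h-h''$, it bounds the $L^1$ norm of $(1+\tau^2)\mathcal F^{-1}h$.

The $l$-th derivative of $R(\mathrm i\xi)-1$ is $O((1+|\xi|)^{-1-l})$. If $K\le n$ and $h=\varphi_KG_n$, then (5.1) gives, for some $c_1>0$,
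$$
|h|+|h''|\le Ce^{-c_1n/K^2},\qquad|h'|+|h'''|\le CnK^{-2}e^{-c_1n/K^2}.
$$
This piece contributes $O\big((n/K)^{1/2}e^{-c_1n/K^2}\big)$. The sum over dyadic $K$ is $O(n^{1/4})$.

If $K>n$ and $h=\varphi_K(G_n-1)$, then $|h^{(l)}|\le CnK^{-1-l}$ for $l\le3$. This piece contributes $O(n/K)$, and the sum is $O(1)$. The remaining multiplier $\sum_{K>n}\varphi_K$ is $1$ minus a dilate of a fixed test function, so it contributes $O(1)$. ∎

Take a datum of norm $1$ in $X_p$. We have $f_{1-i}^-(t)=f_i^+(t-1)$ for $t>1$, while $f_{1-i}^-$ is given by the datum for $t<1$. Therefore $f_0^+=(m*f_0^+)(\cdot-2)+f^\sharp$, where $f^\sharp$ is supported in $\mathbb R_+$ and $\|f^\sharp\|_{L^p(\tau,\tau+1)}\le Ce^{-c_2\tau}$ for some $c_2>0$. Iterating,
$$
f_0^+=\sum_{n\ge0}(m^{*n}*f^\sharp)(\cdot-2n).
$$
By Lemma 5.1,
$$
\|f_0^+\|_{L^p(t,t+1)}\le C\sum_{2n\le t+1}\frac{(1+n)^{1/4}}{1+(t-2n)^2}\le C(1+t)^{1/4}.
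$$
The same bound follows for the other traces, for $y(t)$, and for $\|z(t)\|_{L^p}$. This settles the cases $p=1$ and $p=\infty$. For $p=2$, $\mathbb S(t)$ is bounded by (2.1). The Riesz–Thorin theorem gives the upper bound for all $p$.

### 5.2 The lower bound

By (5.1) and the contraction principle, the equation $e^{2\lambda}=R(\lambda)$ has, for large $n$, a root
$$
\lambda_n=\mathrm i\pi n+\frac{\mathrm iB}{\pi n}-\frac\Gamma{\pi^2n^2}+O(n^{-3}).
$$
It gives a solution of (3.1) with $z=e^{\lambda_n(\tau-x)}$ on $I_0$, $z=R_1(\lambda_n)e^{\lambda_n(\tau-x)}$ on $I_1$, and $y=O(n^{-1})e^{\lambda_n\tau}$. Any one of these solutions proves the lower bound for bounded $t$.

For large $t$, let $N=\sqrt t$, and fix a nonzero $\varphi\in C_c^\infty(1,2)$ with $\varphi\geq0$. Add the above solutions with coefficients $\varphi(n/N)$. For $|\tau|\le t$, we obtain $y=O(1)$ and, uniformly in $x$,
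$$
z(\tau,x)=\sum_n\varphi(n/N)\,e^{-\Gamma\tau/(\pi n)^2}\exp\Big(\mathrm i\pi n(\tau-x)+\frac{\mathrm iB\tau}{\pi n}\Big)+O(1).
$$
At $\tau=0$, Poisson summation gives $\|z\|_{L^p}\le CN^{1-1/p}$ for all $p$, and $\|z\|_{L^p}\asymp N^{1-1/p}$ for $p\ge2$.

At $\tau=\pm t$, the second derivative of the phase with respect to $n$ has modulus $\asymp N^{-1}$. Van der Corput's second derivative test and summation by parts give $\|z\|_\infty\le CN^{1/2}$. By Parseval's identity, $\|z\|_{L^2}\asymp N^{1/2}$. Hence $\|z(\pm t)\|_{L^p}\asymp N^{1/2}$ for every $p$.

For $p\ge2$ we compare the times $-t$ and $0$, and for $p\le2$ the times $0$ and $t$. In both cases $\|\mathbb S(t)\|_{\mathcal L(X_p)}\ge C^{-1}N^{|1/2-1/p|}$, as required. The last assertion of the theorem follows from the uniform boundedness principle. ∎

## 6 Stability analysis with in-domain damping – Proof of Theorem 2.4

We use the following case of [4, Theorem 2.1]: under (A2) and (A3), the system (1.1) with $\sigma(e)=e$ is exponentially stable in $X_2$.

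Let $\mathcal X=\|z\|_{\rm Lip}+|\eta_2|\asymp\|U\|_{\mathcal C^2}$, and suppose that $\mathcal X\le\delta$ on $[0,T]$, with $\delta$ small. Regard (1.1) as the linear system with source terms $(\sigma'(u_x)-1)u_{xx}$ in the domain and multiples of $\sigma(u_x)-u_x$ at the ends. Since $\|u_x\|_\infty^2\le C\|u_x\|_{L^2}\|u_x\|_{H^1}$, these terms have norm $O(\delta\sqrt E)$ in $X_2$. Duhamel's formula and Gronwall's lemma give
$$
\sqrt{E(t)}\le Ce^{-\nu_1t}\mathcal X(0)\tag{6.1}
$$
for some $\nu_1>0$.

Extend $q$ evenly to $\mathbb T$. The first equation of (3.1) becomes $Dz=-\frac q2(z-\check z)$, and the others are unchanged. Let $Z=\|z\|_\infty+|\eta_2|$. Then
$$
Dz_t=-c_tz_x-\tfrac q2z_t+\tfrac q2\check z_t,\qquad D\check z=2\check z_t+O(Z).
$$
The function $Y=z_t-\frac q4\check z$ therefore satisfies
$$
DY=-\tfrac q2Y+O(Z+\mathcal X^2),\qquad[Y]_i=O(Z).
$$
At each turn, every characteristic crosses an interval on which $q$ is bounded below by a positive constant. Since $\mathcal X\le C(\|Y\|_\infty+Z)$, there is $\nu_0\in(0,\nu_1]$ such that
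$$
\mathcal X(t)\le Ce^{-\nu_0t}\mathcal X(0)+C\sup_{\tau\le t}e^{-\nu_0(t-\tau)}\big(Z+\mathcal X^2\big)(\tau).
$$
Moreover, $Z\le CE^{1/4}\mathcal X^{1/2}$. By (6.1), the quantity $\mathcal Y=\sup_{[0,T]}e^{\nu_0t}\mathcal X(t)$ satisfies
$$
\mathcal Y\le C\big(\mathcal X(0)+\mathcal X(0)^{1/2}\mathcal Y^{1/2}+\delta\mathcal Y\big).
$$
For small $\delta$ this gives $\mathcal Y\le C\mathcal X(0)$, with $C$ independent of $T$. If $\mathcal X(0)$ is small enough, a continuity argument shows that $\mathcal X\le\delta$ on $[0,T_*)$. Hence $T_*=\infty$, and the decay estimate holds for all $t\geq0$. ∎
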